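# SHORTCUTS AND THE CORRECTION OF ERRORS IN GROSSBERG'S LEARNING MACHINES

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—**This note asks what can be taught to the learning machines of Grossberg¹ by an experimenter who may design the whole course of instruction. Such a machine $\mathfrak M$ is a directed graph whose vertices are letters and whose edges carry associations. For the graph in which every edge leaves one vertex, Grossberg found that practice makes perfect, that all errors can be corrected, and that an association reverses its direction at most once during practice. He remarked that retention depends on the graph. We ask how these three other properties depend on it.

Suppose, for example, that the experimenter $\mathcal E$ wants $\mathfrak M$ to answer A with B and B with C, and that $\mathfrak M$ also has an edge from A to C. Once B calls up C, every presentation of AB also teaches AC. We call such an edge a *shortcut*. $\mathcal E$ might try to evade it by teaching AB first, while B still calls up something else, and BC afterwards. Stratagems of this kind turn out to fail in some graphs and to succeed in others.

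We assume that activity dies out faster than correlations fade, in the sense of inequality (4) below. The time lag, edge weights, and initial data are otherwise arbitrary. We prove three things.

(i) In any graph, bounded inputs can drive the associations to a prescribed assignment of responses if and only if the assignment has no shortcut.

(ii) In a connected graph whose edges come in opposite pairs, we determine, up to bounded factors, all memories that finite experiments can leave behind. They are described by reversibility, a triangle inequality, and a Schwarz inequality. In particular, no experiment brings the error in the list ABC below a positive bound in a complete graph.

(iii) In some other graphs, finite experiments can overcome a shortcut to any accuracy, but only by making one association reverse itself a number of times exponential in the size of the graph.

The closest earlier work is Grossberg's. He proved limit theorems for lists and spatial patterns in outstars and complete graphs,² and later for spatial patterns in networks with general connections and path weights.³ He also computed the remote and backward associations formed by serial presentation of a list.⁴ Galtier, Faugeras, and Bressloff⁵ described the equilibrium weights of another Hebbian network in terms of the correlations of its inputs. These works begin with a class of inputs and find its effect. We know of no earlier criterion, for these equations on a general graph, of what can be achieved by some input and what by none.

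**2. *The Nonlinear Systems.*—**A machine is specified by constants $\alpha,\beta,u>0$ and $\tau\ge0$, and by a nonnegative $n\times n$ matrix $P$ each of whose rows sums to 0 or 1. Its graph $G$ has an edge $jk$ whenever $p_{jk}>0$, and $k$ is then a *response* of $j$. Loops are allowed. A vertex without responses is a *sink*. The equations are

$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_j x_j(t-\tau)y_{jk}(t)+I_k(t),\tag1$$

$$y_{jk}(t)=p_{jk}z_{jk}(t)\Big[\sum_l p_{jl}z_{jl}(t)\Big]^{-1},\tag2$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau)x_k(t),\tag3$$

where (2) and (3) apply to edges, and $y_{jk}=0$ otherwise. The initial data are continuous and nonnegative, with $z_{jk}>0$ on edges, and we count them as part of $\mathfrak M$. For convenience $\mathfrak M$ runs without input for one time lag before $t=0$, so that (1)–(3) hold for $t\ge-\tau$.

An *experiment* is a choice of bounded, continuous, nonnegative inputs $I_k$. It is *finite* if they vanish for large $t$. We call $\mathfrak M$ *quiet* if

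$$\alpha-u/2>\beta e^{u\tau/2}.\tag4$$

Equivalently, $u+2s<0$, where $s$ is the real root of $s+\alpha=\beta e^{-s\tau}$. The sign of $u+2s$ already appears in reference 2. In a quiet machine the limit $y(\infty)$ exists after every finite experiment (Section 4). We call it a *memory*.

A *response map* $f$ selects one response $f(j)$ for each vertex $j$ that is not a sink. The edges $jf(j)$ are *right*, and all other edges are *wrong*. A *shortcut* is a wrong edge $jk$ such that $k=f^q(j)$ for some $q\ge2$. Two notions of success correspond to Theorems 1 and 3 of reference 1.

- $f$ can be *perfected* if, in some experiment, $y_{jf(j)}(t)\to1$ on every right edge.
- $f$ can be *taught* if, for each $\epsilon>0$, some finite experiment gives $y_{jf(j)}(\infty)\ge1-\epsilon$ on every right edge.

**3. *Mathematical Results.*—**We begin with unlimited practice.

THEOREM 1. *In a quiet machine, a response map can be perfected if and only if it has no shortcut. A map without shortcuts can also be taught.*

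Call $G$ *irredundant* if it has no edge $jk$ for which some nonempty walk from $j$ to $k$ avoids that edge.⁶

COROLLARY 1. *Every response map of a quiet machine can be perfected if and only if its graph is irredundant.*

Indeed, a shortcut is bypassed by a walk along right edges. Conversely, a shortest walk bypassing $jk$ is a simple path or cycle, and it extends to a response map for which $jk$ is a shortcut.

Next suppose that $G$ is *reciprocal*, i.e., that $kj$ is an edge whenever $jk$ is. The weights $p_{jk}$ need not be symmetric. Let $q$ be a stochastic matrix that is positive exactly on the edges. Put $q_j^*=q_{jj}$ if there is a loop at $j$, and $q_j^*=1$ if not. We call $q$ *$K$-metric* if it has three properties:

(R) There are $\pi_j>0$ such that $\pi_jq_{jk}\le K\pi_kq_{kj}$ on every edge.

(T) $q_{v_0v_1}q_{v_1v_2}\cdots q_{v_{m-1}v_m}\le Kq_{v_0v_m}$ for every nonempty walk $v_0,\dots,v_m$ such that $v_0v_m$ is an edge.

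(S) $q_{jk}q_{kj}\le Kq_j^*q_k^*$ on every edge.

It suffices to require (T) for $m\le n$, since deleting a closed subwalk cannot decrease the product.

THEOREM 2. *Let $\mathfrak M$ be quiet, connected, and reciprocal, with $n\ge2$.*

(a) *There is a $K$, depending only on $\mathfrak M$, such that every memory is $K$-metric.*

(b) *For every $K$ there is a $K'$, depending only on $K$ and $\mathfrak M$, with the following property. Given any $K$-metric $q$, some experiment with at most $n(n+1)/2$ pulses at each vertex leaves a memory satisfying $1/K'\le y_{jk}(\infty)/q_{jk}\le K'$ on every edge.*

By (T) and Theorem 1, a response map in such a machine can be taught if and only if it has no shortcut.

Without reciprocity this can fail. For $m\ge2$, let $G_m$ have $4m+1$ vertices: a sink $\rho_0$ and, for $1\le i\le m$, a *ring* $\rho_i$, two *positions* $\omega_i^0,\omega_i^1$, and a *guard* $\phi_i$. Its edges, and a response map $f_m$, are as follows.

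| Vertex | Right response | Wrong responses |
|---|---|---|
| $\rho_m$ | $\omega_m^1$ | $\omega_m^0$, $\phi_m$ |
| $\rho_i$, $1\le i<m$ | $\omega_i^0$ | $\omega_i^1$, $\phi_i$ |
| $\omega_i^e$ | $\rho_{i-1}$ | none |
| $\phi_i$ | $\rho_m$ | $\phi_1,\dots,\phi_m$; $\omega_{i-1}^0$ if $i\ge2$; all $\omega_l^1$ with $l\ne i-1,i$ |

The edge $\phi_1\omega_m^1$ is a shortcut, so in a quiet machine $f_m$ cannot be perfected.

THEOREM 3. *Let $\mathfrak M$ be any quiet machine with graph $G_m$.*

(a) *The map $f_m$ can be taught.*

(b) *There is an $\epsilon_0>0$, depending only on $\mathfrak M$, with the following property. In every finite experiment that gives $y_{jf_m(j)}(\infty)\ge1-\epsilon_0$ on all right edges, the association $y_{\rho_1\omega_1^1}(t)$ crosses the interval $[0.1,0.9]$ at least $2^{m-2}$ times.*

**4. *Lessons.*—**Put $a=\alpha-u/2$ and $b=\beta e^{u\tau/2}$, so that (4) says $a>b$. Let

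$$\xi_j=e^{ut/2}x_j,\qquad \eta_j(t)=b\xi_j(t-\tau),\qquad Z_{jk}=p_{jk}e^{ut}z_{jk},\qquad Z_j=\sum_kZ_{jk}.$$

Then $y_{jk}=Z_{jk}/Z_j$, and

$$\dot\xi_k=-a\xi_k+\sum_j\eta_jy_{jk}+e^{ut/2}I_k,\qquad \dot Z_{jk}=p_{jk}\eta_j\xi_k.\tag5$$

In particular, no $Z_{jk}$ ever decreases.

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $\mathfrak M$ and on constants explicitly fixed, and never on the experiment. We write $X\asymp Y$ if also $Y\lesssim X$. Thus $Z_{jk}\gtrsim1$ on edges. By (5),

$$\xi_k(t)\ge e^{-a(t-s)}\xi_k(s)+\int_s^te^{-a(t-v)}\sum_j\eta_j(v)y_{jk}(v)\,dv\qquad(-\tau\le s\le t).\tag6$$

Hence activity *persists*: $\xi_k(t)\gtrsim\xi_k(s)$ if $t-s$ is nonnegative and bounded. With $h=\tau+1$, it is also *transmitted*:

$$\xi_k(t+h)\gtrsim\xi_j(t)\int_{t+\tau}^{t+h}y_{jk}(v)\,dv.\tag7$$

LEMMA 1. *Define $\gamma_0>0$ by $a-\gamma_0=be^{\gamma_0\tau}$. If $\Sigma,F\ge0$ and $\dot\Sigma(t)\le-a\Sigma(t)+b\Sigma(t-\tau)+F(t)$ for $t\ge0$, then for $0\le\gamma\le\gamma_0$,*

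$$e^{\gamma t}\Sigma(t)\lesssim\max_{[-\tau,0]}\Sigma+\int_0^te^{\gamma v}F(v)\,dv.$$

*Proof.* The derivative of $e^{\gamma t}\Sigma(t)+be^{\gamma\tau}\int_{t-\tau}^te^{\gamma v}\Sigma(v)\,dv$ is at most $e^{\gamma t}F(t)$. ∎

Take $\Sigma=\sum\xi_k$. We find that $Z_{jk}=O(e^{ut})$ in every experiment. After a finite experiment $\Sigma$ decays exponentially, so each $Z_{jk}$ has a finite limit and $y(\infty)$ exists.

Our experiments are built by repeatedly extending a finite experiment. Let $Z^-_{jk}$ be the limits for the experiment so far. Given *amplitudes* $A_j>0$, put

$$Z'_{jk}=Z^-_{jk}+A_jA_k\ \text{ on edges},\qquad Z_j'=\sum_kZ'_{jk},\qquad \hat Z_j=\frac{Z'_j}{1+\log(Z'_j/Z^-_j)}.$$

Since $x/(1+\log(x/z))$ increases for $x\ge z$, and $Z_j^-\gtrsim1$,

$$\hat Z_j\ge Z_j^-,\qquad\text{and}\qquad \hat Z_j\gtrsim\frac{A_jA_l}{\log(A_jA_l)}\quad\text{if $jl$ is an edge and }A_jA_l\ge2.\tag8$$

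The next lemma says when the products $A_jA_k$ can be written into the machine without being spoiled by what it already knows.

LEMMA 2. *Fix $\kappa\ge1$, and suppose that*

(L1) $A_j^2\le\kappa Z'_j$ *for every $j$ that is not a sink;*

(L2) $A_jZ^-_{jk}/\hat Z_j\le\kappa A_k$ *on every edge.*

*Then one can add to the experiment a single pulse at each vertex, of height at most 1 and as late as one likes, so that on every edge*

$$cZ'_{jk}\le Z_{jk}(t)\le C_\kappa Z'_{jk}$$

*from time $h$ after the pulses on. Here $c>0$ depends only on $\mathfrak M$, and $C_\kappa$ only on $\mathfrak M$ and $\kappa$.*

We call such an extension a *lesson*. By (8), condition (L2) is automatic unless the edge is *descending*, i.e., unless $A_k<A_j$.

*Proof.* Let $J\ge0$ be continuous, with integral 1 and support in $[0,\delta]$, and add the inputs $e^{-ut/2}A_jJ(t-t_0)$. Take $t_0$ so large that $Z_{jk}(t_0)\ge Z^-_{jk}/2$ and that all $\xi_j\le\min_kA_k$ on $[t_0-\tau,t_0]$. During the pulses $\sum\xi_j\lesssim\sum A_j$, by Lemma 1. So for small $\delta$, independent of $t_0$, and with the clock reset to 0 at the end of the pulses,

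$$\xi_j(0)\ge A_j/2,\qquad \xi_j\le3A_j\ \text{ on }[-\tau,0],\qquad Z^-_{jk}/2\le Z_{jk}(0)\le2Z^-_{jk}.$$

Increasing $t_0$ makes the pulses as low as we please.

Let $E_j(t)=\int_0^t\eta_j$. By persistence, $E_j(h)\gtrsim A_j$, and $\xi_k\gtrsim A_k$ on $[0,h]$. Hence

$$Z_{jk}(t)\gtrsim Z^-_{jk}+A_k\min\{E_j(t),A_j\}.$$

This gives the lower bound of the lemma, and also

$$Z_j(t)\gtrsim\max\big\{Z_j^-,\ Z'_j\min\{1,E_j(t)/A_j\}\big\}.\tag9$$

From here on, constants may depend on $\kappa$. Number the vertices so that $A_1\ge\dots\ge A_n$, and let $\Sigma_m=\sum_{k\ge m}\xi_k$. We show by induction that

$$\Sigma_m(t)\lesssim A_me^{-\gamma_mt},\qquad\gamma_m=2^{-m}\gamma_0.\tag{10}$$

Lemma 1 applies to $\Sigma_m$ with $F=\sum_{j<m\le k}\eta_jy_{jk}$. For $m=1$ we have $F=0$, and (10) follows.

Let $m>1$, and let $j<m$ not be a sink. By induction $E_j(\infty)\lesssim A_j$. Using $E_j$ as the variable of integration, we get from (9) and (L1)

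$$\int_0^\infty\frac{\eta_j}{Z_j}\,dt\lesssim\frac{A_j}{\hat Z_j},\qquad\int_0^\infty\frac{\eta_jE_j}{Z_j}\,dt\lesssim\frac{A_j^2}{Z'_j}\lesssim1.\tag{11}$$

Put $\Sigma^*(t)=\max_{[0,t]}\Sigma_m$. For $k\ge m$ we have $Z_{jk}\le2Z_{jk}^-+E_j\Sigma^*$. So (11) and (L2) give

$$\int_0^tF\lesssim A_m+\int_0^tg\,\Sigma^*,\qquad\text{where }g=\sum_{j<m}\frac{\eta_jE_j}{Z_j}\text{ and }\int_0^\infty g\lesssim1,$$

sinks being omitted from the sum. Lemma 1 with $\gamma=0$ and Gronwall's inequality now give $\Sigma^*\lesssim A_m$ and $\int_0^\infty F\lesssim A_m$.

For $t\ge h$ and $j<m\le k$, it follows from (9), (L1), and (L2) that

$$y_{jk}\lesssim(Z^-_{jk}+A_jA_m)/Z'_j\lesssim A_m/A_j.$$

Thus $F\lesssim A_me^{-\gamma_{m-1}t}$ for $t\ge h$, and Lemma 1 with $\gamma=\gamma_m$ proves (10). Finally, (10) gives $\int_0^\infty\eta_j\xi_k\lesssim A_jA_k$, which is the upper bound. ∎

We always start a lesson more than time $h$ after the preceding one. A lower bound, once gained, then holds for good.

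**5. *Proof of Theorem 1.*—***Necessity.* Suppose that an experiment perfects $f$ and that $jk$ is a shortcut. For large $t$, (7) gives $\xi_{f(i)}(t+h)\gtrsim\xi_i(t)$ on all right edges. Therefore $\xi_k(t+nh)\gtrsim\xi_{f(j)}(t)$, and

$$\dot Z_{jk}(t+nh)\gtrsim\dot Z_{jf(j)}(t).$$

Integrating, we get $Z_{jk}(t+nh)\ge c'Z_j(t)$ for large $t$, with $c'>0$ depending on the experiment. Since $y_{jk}\to0$, it follows that $Z_j(t+nh)/Z_j(t)\to\infty$. This contradicts $Z_j=O(e^{ut})$.

*Sufficiency.* Let $O(j)=\{j,f(j),f^2(j),\dots\}$. Let $d(j)\le n-1$ be the number of steps in which $f$ takes $j$ to a periodic vertex or a sink. A wrong edge $ik$ is of one of three kinds: a *loop*; *backward*, if $k\ne i$ and $i\in O(k)$; or a *cross* edge. Since there are no shortcuts, the head $k$ of a wrong loop or backward edge is not periodic, and $d(k)>d(i)$ on a backward edge.

The experiment proceeds in rounds $r=1,2,\dots$. Each round has one lesson for each cycle of $f$ and one for each nonperiodic vertex that is not a sink, in order of increasing $d$. Take $W_1$ large, and put

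$$W_{r+1}=W_r^{(n+2)^n},\qquad T_k^{(r)}=W_{r+2}^{\,n4^{n-d(k)}}.$$

We keep track of numbers $W$ and $T_k$. The number $W$ equals $W_r$ at the start of round $r$ and is replaced by $W^{n+2}$ after each lesson, so that $W_r\le W\le W_{r+1}$ in round $r$. Each $T_k$ starts at 1 and becomes $T_k^{(r)}$ when $k$, or its cycle, has its lesson in round $r$. These choices ensure that

$$T_k=1\ \text{ or }\ T_k\ge W^{n+1};\qquad T_k\le T_i^{1/4}\ \text{ if neither is a sink and }d(k)>d(i).\tag{12}$$

We shall maintain the bounds

$$Z_{if(i)}\gtrsim T_i,\qquad Z_{ik}\le\begin{cases}WT_k&\text{on backward edges},\\ W&\text{on cross edges},\\ WT_i^{1/2}&\text{on wrong loops}.\end{cases}\tag{13}$$

They hold initially if $W_1$ is large.

Consider the lesson of round $r$ for $j$, or for the cycle of $j$. Let $S=O(f(j))$, and let $U$ be the set of $k\notin S\cup\{j\}$ with $j\in O(k)$. If $j$ is periodic, put $H=(T_j^{(r)})^{1/2}$. Otherwise put $H=T_j^{(r)}$ and $A_j=1$. The remaining amplitudes are

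$$A_k=\begin{cases}H&k\in S,\\ \max\{W^{d(k)+1}T_k,\ W^{n+1}\}/H&k\in U,\\ W^{n+1}/H&\text{otherwise}.\end{cases}$$

Here $W^{n+1}\le H^{1/2}$, and $T_k\le H^{1/2}$ on $U$. So the amplitudes off $S$ lie between $W^{n+1}/H$ and 1. Every vertex of $S$ other than a sink has its right response in $S$. Hence (L1) holds. Note also that $\log H\lesssim W$.

By (12), no right edge descends. So a descending edge $ik$ is backward or cross, and there are three cases for (L2).

*Case 1: $i=j$, or $j$ is periodic and $i$ is on its cycle.* By (8), $A_i/\hat Z_i\lesssim W/H$. On a backward edge, $k\in U$ and $d(k)\ge1$, so $WZ^-_{ik}/H\le W^2T_k/H\le A_k$. On a cross edge, $WZ^-_{ik}/H\le W^2/H\le A_k$.

*Case 2: $j$ is not periodic and $i\in S$.* Then $i$ has had its lesson in this round, so $T_i\ge H^4$. Also $Z^-_{ik}\le WT_i^{1/4}$. Hence $A_iZ^-_{ik}/\hat Z_i\lesssim HWT_i^{-3/4}\le W/H^2\le A_k$.

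*Case 3: $i\in U$ and $T_i>1$.* Then $A_i/\hat Z_i\lesssim W^{d(i)+1}/H$. On a backward edge, $k\in U$ and $d(k)>d(i)$, so $W^{d(i)+2}T_k/H\le A_k$. On a cross edge, $W^{d(i)+2}/H\le A_k$.

All other vertices have the least amplitude. So Lemma 2 applies, with one $\kappa$ for all lessons.

The lesson gives the new lower bounds in (13), because $A_iA_{f(i)}=T_i^{(r)}$ for each vertex $i$ being taught. For the upper bounds we estimate $A_iA_k$ on a wrong edge.

- If neither end is in $S$, the product is at most 1.
- If both ends are in $S$, the absence of shortcuts shows that $j$ is not periodic and that the edge is a loop or backward. The product is $H^2\le T_k^{1/2}$.
- If one end is in $S$ and the other is in $U$ or is the nonperiodic vertex $j$, the edge must leave $S$ and be backward, since otherwise it would be a shortcut. The product is at most $W^{n+1}T_k$, with $T_k$ updated.
- In the remaining case the product is $W^{n+1}$.

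Thus (13) is restored with $W^{n+2}$ in place of $W$, provided $W_1\ge2C_\kappa$.

From the start of a lesson in round $r\ge2$ until the next lesson, these estimates and (12) give $Z_{ik}\le W_{r+1}T_i^{1/2}$ on every wrong edge, with $T_i$ taken at its value *before* the lesson. (If $T_i$ changes in the lesson, then $T_k$ does not change on a backward edge $ik$, and a wrong loop at $i$ has $A_i^2=1$.) Since $Z_i\gtrsim T_i\ge W_{r+1}^4$, we have $y_{ik}\lesssim1/W_{r+1}\to0$. So $f$ is perfected. The same bound holds for all later times if the experiment is stopped after round $r$. So $f$ can be taught. ∎

**6. *Proof of Theorem 2.*—**(a) Fix a finite experiment, and put

$$R_{jk}(t)=1+\int_{-\tau}^t\xi_j\xi_k\,dv,\qquad\pi_j=Z_j(\infty).$$

By persistence and (5), on every edge

$$Z_{jk}(t+\tau)\gtrsim R_{jk}(t),\qquad \pi_jy_{jk}(\infty)=Z_{jk}(\infty)\asymp R_{jk}(\infty).\tag{14}$$

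Since $R$ is symmetric, (R) follows.

Summing (7) over the responses of $j$ gives $\dot Z_j(t+h)\gtrsim\xi_j(t)^2$, whence $R_{jj}(\infty)\lesssim\pi_j$. With (14), this shows that $R_{jj}(\infty)\lesssim\pi_jy_j^*(\infty)$ whether or not there is a loop at $j$. So (S) follows from the Schwarz inequality $R_{jk}^2\le R_{jj}R_{kk}$.

For (T), note that (14) gives $y_{jk}(v)\gtrsim R_{jk}(t)/\pi_j$ for *all* $v\ge t+\tau$. Hence, by (7),

$$\xi_k(s+h)\gtrsim\xi_j(s)R_{jk}(t)/\pi_j\qquad(s\ge t).\tag{15}$$

Take a walk $v_0,\dots,v_m$ with $1\le m\le n$. Put $r_l=R_{v_{l-1}v_l}$ and

$$\Phi(t)=r_1(t)\cdots r_m(t)\big/\big(\pi_{v_1}\cdots\pi_{v_{m-1}}\big).$$

Then

$$\dot\Phi=\sum_{i=1}^m\Big[\xi_{v_{i-1}}\prod_{l<i}\frac{r_l}{\pi_{v_l}}\Big]\Big[\xi_{v_i}\prod_{l>i}\frac{r_l}{\pi_{v_{l-1}}}\Big].$$

Apply (15) backward along the walk in the first bracket, as reciprocity permits, and forward in the second. We get

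$$\dot\Phi(t)\lesssim\xi_{v_0}(t+nh)\,\xi_{v_m}(t+nh).$$

As $\Phi(-\tau)\lesssim1$, it follows that $\Phi(\infty)\lesssim R_{v_0v_m}(\infty)$. Divide by $\pi_{v_0}$ and use (14) to obtain (T).

(b) Constants may now depend on $K$, but not on $q$. Put $w_{jk}=(\pi_jq_{jk}\pi_kq_{kj})^{1/2}$ and $w_j=\sum_kw_{jk}$. Then $w$ is symmetric and $w_{jk}/w_j\asymp q_{jk}$. After enlarging $K$, we may assume that $q_{jk}=w_{jk}/w_j$.

Let $g_{jl}>0$ be the largest product of entries of $q$ along a walk from $j$ to $l$, the empty walk included. Then $w_jg_{jl}=w_lg_{lj}$. Given an edge $jk$, condition (S) lets us choose $s_j,s_k>0$ with

$$s_js_k=w_{jk},\qquad s_j^2\lesssim w_jq_j^*,\qquad s_k^2\lesssim w_kq_k^*.$$

For a loop, take $s_j^2=w_{jj}$. Put $B_l=s_jg_{jl}+s_kg_{kl}$. We claim that, for every edge $lm$,

$$B_jB_k\ge w_{jk},\qquad B_m\ge B_lq_{lm},\qquad B_l^2\lesssim w_l,\qquad B_lB_m\lesssim w_{lm}.\tag{16}$$

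The first two statements are immediate. The third follows from $s_j^2g_{jl}^2\lesssim w_lg_{lj}g_{jl}\le w_l$ and its analogue for $k$. For the fourth, the terms of $B_lB_m$ are of the two types

$$s_js_kg_{jl}g_{km}=w_l\,g_{lj}q_{jk}g_{km},\qquad s_j^2g_{jl}g_{jm}\lesssim w_l\,g_{lj}q_j^*g_{jm}.$$

Each right side is $w_l$ times a product along a walk from $l$ to $m$. The walk could be empty only if $l=m=j$ and $j$ had no loop, but then $lm$ would not be an edge. So (T) applies.

List the edges, as unordered pairs, in order of nonincreasing $w_{jk}$. Let $V_r$ be the set of ends of the first $r$ of them, with $V_0$ empty. Let $M$ be large, depending on $w$, and let $\lambda=\log M$. Lesson $r$ uses the numbers $B_l$ of the $r$th edge:

$$A_l=M^{1/2}B_l\quad(l\in V_r),\qquad A_l=M^{-1/2}\lambda^{3r}\quad(l\notin V_r).$$

We show by induction that after $r$ lessons

- $Z_{lm}\lesssim Mw_{lm}$ on all edges;
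- $Z_{lm}\gtrsim Mw_{lm}$ on the first $r$ edges, in both directions;
- $Z_{lm}\le\lambda^{3r+1}$ on edges with an end outside $V_r$.

The implied constants may change with $r$, but they do not depend on $w$ or $M$. For $r=0$ the statements hold if $M$ is large.

The first listed edge at a vertex $l$ has weight at least $w_l/n$. So in lesson $r$ we have $Z_l^-\gtrsim Mw_l$ on $V_{r-1}$ and $Z_l'\gtrsim Mw_l$ on $V_r$. With (16), this gives (L1).

For (L2), an edge $lm$ inside $V_{r-1}$ satisfies $A_lZ^-_{lm}/\hat Z_l\lesssim A_lq_{lm}\le A_m$. Any other descending edge has $l\in V_r$ and $Z^-_{lm}\le\lambda^{3r-2}$. By (8), for large $M$,

$$A_lZ^-_{lm}/\hat Z_l\le C(w)M^{-1/2}\lambda^{3r-1}\le A_m.$$

So Lemma 2 applies. The products $A_lA_m$ are $\lesssim Mw_{lm}$ inside $V_r$, at least $Mw_{jk}$ on the $r$th edge, and at most $C(w)\lambda^{3r}$ on edges with an end outside $V_r$. This completes the induction. After the last lesson $Z_{lm}(\infty)\asymp Mw_{lm}$ on every edge, and so $y_{lm}(\infty)\asymp q_{lm}$. ∎

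**7. *Proof of Theorem 3.*—**The guards enforce the rules of the Chinese rings,⁷ a classical puzzle whose solutions are exponentially long.

A *pattern* prescribes a position, 0 or 1, to some of the rings. Let $\Pi_i$ put ring $i-1$ at 1 and rings $1,\dots,i-2$ at 0; the pattern $\Pi_1$ is empty. Let $\Pi_i^+$ in addition put rings $i+1,\dots,m$ at 0. The positions that contradict $\Pi_i^+$ are exactly those that are wrong responses of $\phi_i$. The map $f_m$ asks for the pattern $\Pi_{m+1}$.

Moving ring $i$ is *legal* when the lower rings are in the pattern $\Pi_i$. By induction on the number of rings, any configuration can be reached from any other by legal moves.

(a) The course has three parts. First *set* rings $1,\dots,m$ to 0, in that order. Then, for each $i$, reach $\Pi_i^+$ by legal moves and *arm* the guard $\phi_i$. Finally reach $\Pi_{m+1}$ by legal moves. Each move is a further setting of a ring, and each setting or arming is one lesson.

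Let $\Theta$ be large. Number the settings $\nu=1,2,\dots$, listing first those of ring $m$ in order of time, then those of ring $m-1$, and so on. Give setting $\nu$ the *height* $\Theta^{4^\nu}$. Let $e_l$ and $H_l$ be the position and height of the latest setting of ring $l$, initially 0 and 1. Let $\Theta_l$ be 1 before $\phi_l$ is armed and $\Theta$ afterwards. Let $W$ start at $\log\Theta$ and be replaced by $W^4$ after each lesson. The number of lessons is fixed, so $W=\Theta^{o(1)}$. We maintain

$$\begin{gathered}H_l\lesssim Z_{\rho_l\omega_l^{e_l}}\le WH_l,\qquad Z_{\rho_l\omega_l^{1-e_l}}\le WH_l^{1/2},\qquad Z_{\rho_l\phi_l}\le W\Theta_l,\\ Z_{\phi_l\rho_m}\gtrsim\Theta_l,\qquad Z_{\phi_lk}\le W\ \text{ for each wrong response $k$ of }\phi_l.\end{gathered}\tag{17}$$

*Setting ring $i$ to $e$ at height $H$.* Let $S$ be the path $\omega_i^e,\rho_{i-1},\omega_{i-1}^{e_{i-1}},\dots,\rho_0$. The amplitudes are

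- $H$ on $S$;
- 1 at $\rho_i$ and at the other positions of rings $1,\dots,i$;
- $\mu=\max\{W^2\Theta_i,W^3\}/H$ at $\phi_i$, and at rings $l>i$ and their positions;
- $W^3/H$ at the other guards.

Condition (L1) holds as in Section 5. Since $H_l\ge H^4$ for $l<i$, (8) and (17) give the following bounds for $A_jZ^-_{jk}/\hat Z_j$, up to constants, on all descending edges.

| Edge | Bound |
|---|---|
| $\rho_l\omega_l^{1-e_l}$, $l<i$ | $HWH_l^{-1/2}\le1$ |
| $\rho_l\phi_l$, $l<i$ | $HW\Theta/H_l\le1/H$ |
| $\rho_i\phi_i$ | $W^2\Theta_i/H\le\mu$ |
| $\rho_l\phi_l$, $l>i$, if $\phi_i$ is armed | $\mu W\Theta/\Theta^4\le W^3/H$ |
| $\phi_i\phi_l$, $l\ne i$, if $\phi_i$ is armed | $\mu W/\Theta=W^3/H$ |

So (L2) holds.

On edges from a ring $l$ to its positions, the products of amplitudes are at most $H^2\le H_l^{1/2}$ if $l<i$, and at most 1 if $l>i$. For $l=i$ they are $H$ on the chosen edge and 1 on the other, and the former height of ring $i$ is at most $H^{1/4}$. On the edges $\rho_l\phi_l$ and on the wrong edges leaving guards, the products are at most $W^3$. Here we use legality: if $\phi_i$ is armed, none of its wrong responses lies in $S$. So (17) is restored.

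*Arming $\phi_i$.* Let $S$ be the path $\rho_m,\omega_m^{e_m},\dots,\rho_0$. Use the amplitudes $\Theta$ on $S$, 1 at $\phi_i$ and at the remaining positions, and $W^3/\Theta$ at the other guards. Again (L1) holds. The descending edges have the forms $\rho_l\omega_l^{1-e_l}$, $\rho_l\phi_l$, and $\phi_i\phi_l$. The corresponding bounds are $\Theta WH_l^{-1/2}$, $\Theta^2W/H_l$, and $W^2/\Theta$. Each is at most $W^3/\Theta$, because $H_l\ge\Theta^4$. So (L2) holds.

The products are at most $\Theta^2\le H_l^{1/2}$ from a ring to its positions, and they equal $\Theta$ on $\phi_i\rho_m$ and $\rho_i\phi_i$. They are at most $W^3$ on the other edges $\rho_l\phi_l$. They are also at most $W^3$ on the wrong edges leaving guards, since the rings are in the pattern $\Pi_i^+$. So (17) is restored.

At the end of the course, (17) shows that every wrong association is $\lesssim W/\Theta$. This tends to 0 as $\Theta\to\infty$.

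(b) Consider a finite experiment with $y_{jf_m(j)}(\infty)\ge1-\epsilon$ on all right edges, where $\epsilon$ is small. Put $\theta_i=Z_{\phi_i}(\infty)$, and let $\Psi_i$ be the sum of $\xi_k$ over the wrong responses $k$ of $\phi_i$. Then

$$\int_0^\infty\eta_{\phi_i}\Psi_i\,dt\lesssim\epsilon\theta_i,\qquad\theta_i\gtrsim1/\epsilon.\tag{18}$$

Put $D=2mh+\tau$, $\Lambda=D+3$, and $D'=D+\Lambda$. A pattern *holds* at $t$ if $y_{\rho_l\omega_l^e}(t)\ge0.9$ whenever it puts ring $l$ at $e$. It *prevails* at $t$ if it holds on $[t,t+\Lambda]$ outside a set of measure less than $1/2$. Conflicting patterns cannot prevail at times less than $\Lambda-1$ apart.

*Step 1: violations reach the guard's wrong responses.* Activity leaving a ring goes either to a guard, where it is counted in $\Psi_i$, or through a position to the next ring. So (7) and persistence give

$$\xi_{\rho_l}(t+2mh)+\Psi_i(t+2mh)\gtrsim\xi_v(t)\tag{19}$$

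if $v=\rho_{l'}$ with $l'\ge l$, or $v=\omega_{l'}^e$ with $l'>l$.

Suppose that $\Pi_i$ or $\Pi_i^+$ does not prevail at $t+D$. Then its prescription for some ring $l$ fails on a subset of $[t+D,t+D']$ of measure at least $1/(2m)$. On that set, more than a tenth of the signal from $\rho_l$ goes to wrong responses of $\phi_i$. By (6), $\Psi_i(t+D')\gtrsim\xi_{\rho_l}(t+2mh)$. Combining this with (19), and recalling that $\xi_{\phi_i}\le\Psi_i$, we obtain

$$\Psi_i(t+D')\gtrsim\xi_{\rho_m}(t)\qquad\text{unless $\Pi_i^+$ prevails at }t+D,\tag{20}$$

$$\Psi_i(t+D')\gtrsim(\xi_{\omega_i^0}+\xi_{\omega_i^1}+\xi_{\phi_i})(t)\qquad\text{unless $\Pi_i$ prevails at }t+D.\tag{21}$$

*Step 2: every guard gets armed.* For small $\epsilon$, the quantity $Z_{\phi_i\rho_m}$ starts below $\theta_i/4$ and ends above $3\theta_i/4$. Let $t_i$ be the first time it equals $\theta_i/2$. The integrals of $\eta_{\phi_i}\xi_{\rho_m}$ over $[0,t_i]$ and over $[t_i,\infty)$ are then both $\gtrsim\theta_i$.

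By (19) with $l=i$, and persistence,

$$(\eta_{\phi_i}\xi_{\rho_m})(t)\lesssim\dot Z_{\rho_i\phi_i}(t+D)+(\eta_{\phi_i}\Psi_i)(t+2mh).$$

Integrate over $[0,t_i]$ and use (18). For small $\epsilon$,

$$Z_{\rho_i\phi_i}(t)\gtrsim\theta_i\qquad(t\ge t_i+D).\tag{22}$$

Moreover, $\Pi_i^+$ prevails at some time $\ge t_i+D$. Otherwise (20) and (18), applied to the integral over $[t_i,\infty)$, would give $\theta_i\lesssim\epsilon\theta_i$.

*Step 3: later moves are legal.* Let $t_*=D+\max_it_i$. Suppose that ring $i$ holds opposite positions at times $s$ and $s'$, where $t_*\le s<s'$. We claim that $\Pi_i$ prevails at some time in $[s+D,s'+D]$.

Since no $Z_{jk}$ decreases, $Z_{\rho_i}(s')\ge9Z_{\rho_i}(s)$. Let $\iota=\eta_{\rho_i}y_{\rho_i\phi_i}$ be the flow from the ring into its guard. If the claim fails, then (21) and (22) give, on $[s,s']$,

$$\theta_i\frac{\dot Z_{\rho_i}(t)}{Z_{\rho_i}(t)}\lesssim\iota(t)\Psi_i(t+D')\lesssim\iota(t)\int_{t+D'}^{t+D'+1}\Psi_i(v)\,dv.$$

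By (6), the integral of $\iota$ over $[v-D'-1,v-D']\cap[s,s']$ is $\lesssim\eta_{\phi_i}(v)$. Integrating over $[s,s']$ and changing the order of integration, we get

$$\theta_i\log9\lesssim\int_0^\infty\eta_{\phi_i}\Psi_i\,dv\lesssim\epsilon\theta_i.$$

This is false for small $\epsilon$, and the claim is proved.

We use the claim in the following form.

(∗) *Let $\Pi$ and $\Pi'$ prevail at $t$ and $t'$, where $t_*\le t<t'$. If they give ring $i$ opposite positions, and $\Pi'$ conflicts with $\Pi_i$, then $\Pi_i$ prevails at some time strictly between $t$ and $t'$.*

Indeed, $t'\ge t+\Lambda-1$, and the two patterns hold at some $s\in[t,t+1]$ and $s'\in[t',t'+1]$, respectively. So $\Pi_i$ prevails at a time in $(t,t'+D+1]$. That time precedes $t'$, because $D+1<\Lambda-1$.

*Step 4: counting.* A *passage of order $i$* is a pair of times $\ge t_*$, at one of which $\Pi_{i+1}$ prevails, while at the other the pattern with rings $1,\dots,i$ all at 0 prevails. For $i\ge2$ both patterns put rings $1,\dots,i-1$ at 0. So (∗) splits a passage of order $i$ into two consecutive passages of order $i-1$.

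Choose $i$ with $t_i$ largest. By Step 2, $\Pi_i^+$ prevails at some time $\ge t_*$. Also $\Pi_{m+1}$ prevails at all large times. If $i=m$, then $\Pi_i^+=\Pi_m$. If $i<m$, then $\Pi_i^+$ puts ring $m$ at 0, and (∗) shows that $\Pi_m$ prevails at some time $\ge t_*$. In either case $\Pi_m$ and $\Pi_{m+1}$ furnish a passage of order $m-1$.

This passage splits into $2^{m-2}$ consecutive passages of order 1. Each lasts at least $\Lambda-1>1$, and the pattern at each endpoint holds within one unit of time after it. So $y_{\rho_1\omega_1^1}$ crosses $[0.1,0.9]$ at least $2^{m-2}$ times. ∎

**8. *Learning.*—**Among quiet machines, unlimited practice can correct all errors exactly when the graph is irredundant. The acyclic graphs of this kind are the Hasse diagrams, which include the outstar. The reciprocal ones without loops are the forests. Our proof uses pulses of graded sizes and widths, separated by long rests. It makes no claim for periodic practice.

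In a quiet complete graph, with or without loops, Theorem 2 gives

$$y_{AC}(\infty)\ge K^{-1}\,y_{AB}(\infty)\,y_{BC}(\infty)$$

after every finite experiment. Remote associations are therefore not a defect of the serial schedule. In these machines no schedule avoids them.

More generally, the numbers $-\frac12\log(y_{jk}y_{kj})$, for distinct letters, satisfy the triangle inequality to within $\log K$. This recalls Shepard's derivation of psychological distances from confusion probabilities.⁸ Here the inequality is forced by the dynamics, and Theorem 2(b) shows that, up to bounded factors, nothing is forced beyond (R), (T), and (S). On a logarithmic scale, (R) and (T) resemble the axioms of a partial metric,⁹ and the amplitudes $B_l$ are modeled on the distance functions of one-point extensions of a metric space.¹⁰

For the outstar, finite experiments and infinite practice lead to the same perfect memory. Theorem 3 separates them. The machine on $G_m$ can be brought as near to $f_m$ as we wish, but it cannot be made to converge to $f_m$. In any sufficiently accurate course, one association must change direction at least $2^{m-2}-1$ times, whereas periodic practice in the outstar causes at most one change. We have not found a criterion for which maps can be taught in an arbitrary nonreciprocal machine.

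Finally, Theorem 1 fails if inequality (4) is strictly reversed. Take two vertices with all four edges, and let $f$ be the identity, which has no shortcut. Suppose that $b>a$ and $y_{11},y_{22}\to1$. Then $\dot\xi_i\ge-a\xi_i+b'\xi_i(t-\tau)$ for large $t$, with some $b'>\max\{a,0\}$. Comparison with an exponential gives $\xi_i(t)\ge c\,e^{\gamma(t-s)}\xi_i(s)$ for large $s\le t$ and some $c,\gamma>0$. Neither $\xi_i$ vanishes identically, so $Z_i(t)=O(\xi_i(t)^2)$. Since $Z_{12}(t+h)$ and $Z_{21}(t+h)$ are both $\gtrsim\xi_1(t)\xi_2(t)$, while $y_{12}y_{21}\to0$, the product $Z_1Z_2$ grows faster than any exponential. Bounded inputs do not permit this.

**9. *Summary.*—**For Grossberg's machines satisfying the decay condition (4), an assignment of responses can be perfected by bounded inputs exactly when it has no shortcut. If the graph is connected and reciprocal, the memories left by finite experiments are determined, up to bounded factors, by three inequalities. In certain nonreciprocal graphs a shortcut can be overcome to any accuracy, but only through exponentially many reversals of one association.

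---

¹ Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci. USA*, **58**, 1329–1334 (1967).

² Grossberg, S., "Global ratio limit theorems for some nonlinear functional-differential equations, I, II," *Bull. Am. Math. Soc.*, **74** (1968); "A prediction theory for some nonlinear functional-differential equations. I. Learning of lists; II. Learning of patterns," *J. Math. Anal. Appl.*, **21** and **22** (1968).

³ Grossberg, S., "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Stat. Phys.*, **1**, 319–350 (1969); "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

⁴ Grossberg, S., "On the serial learning of lists," *Math. Biosci.*, **4**, 201–253 (1969).

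⁵ Galtier, M., O. Faugeras, and P. Bressloff, "Hebbian learning of recurrent connections: a geometrical perspective," *Neural Comput.*, **24** (2012); arXiv:1102.0166.

⁶ Compare Aho, A. V., M. R. Garey, and J. D. Ullman, "The transitive reduction of a directed graph," *SIAM J. Comput.*, **1**, 131–137 (1972).

⁷ Hinz, A. M., S. Klavžar, U. Milutinović, and C. Petr, *The Tower of Hanoi—Myths and Maths* (Basel: Birkhäuser, 2013), chap. 1.

⁸ Shepard, R. N., "Stimulus and response generalization: a stochastic model relating generalization to distance in psychological space," *Psychometrika*, **22**, 325–345 (1957).

⁹ Matthews, S. G., "Partial metric topology," *Ann. N.Y. Acad. Sci.*, **728**, 183–197 (1994).

¹⁰ Katětov, M., "On universal metric spaces," in *General Topology and Its Relations to Modern Analysis and Algebra VI* (Berlin: Heldermann, 1988).
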